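# A Short Proof of the Binary Privacy-Distortion Tradeoff under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A bit with $\mathbb{P}(X=1)\in[p_{\min},p_{\max}]\subset(0,\frac12)$ is published through a locally differentially private channel. Sarwate and Sankar showed that guaranteeing expected Hamming distortion $D<p_{\max}$ for every such source requires privacy risk exactly $\log\frac{1-D}{D}$, and that the required risk drops to zero at $D=p_{\max}$. We prove this theorem with one chain of three inequalities, using a single source and a single privacy constraint. The proof needs no calculus, no linear programming, and no description of the set of private channels. For a closed convex class of $M$-ary sources, the same chain shows that the symmetric channel is optimal when $0<D<(M-1)\mu$, where $\mu$ is the maximum over the class of the smallest symbol probability. We also show that this threshold cannot be raised.**

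## I. Introduction

Agencies that collect sensitive records are often asked to publish the records themselves. Randomized response [1] protects the respondents by corrupting each record before it is released. The publisher then needs to know how much privacy must be given up to keep the fraction of corrupted records below a target $D$.

Sarwate and Sankar [2] posed this as a rate-distortion problem in which the source is known only to lie in a class, and solved it for binary sources under Hamming distortion. Their proof moves the channel to the boundary of the distortion constraint, parameterizes the two segments of that boundary, and differentiates a likelihood ratio along each.

Several other routes lead to the theorem. Kalantari, Sankar, and Sarwate [3] recover it from a structural analysis of optimal channels on finite alphabets. One can also show that every private channel with binary input is a post-processing of randomized response [4], and then find the best post-processing. The shortest earlier route that we know is linear programming. One finds the four vertices of the polygon of private binary channels [5], [6], argues that the optimum is at a vertex, compares the distortions there, and solves for the privacy level. Ghazi et al. [7, Sec. 3.2] carry out a vertex argument for any finite alphabet and a known source. Each of these routes first determines the shape of the feasible or the optimal channels.

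In this paper we remove that step. We sort the two crossover probabilities and lower the weight on the larger one to $D$. This can only decrease the distortion, and it turns the distortion constraint directly into the desired bound on a likelihood ratio.

The ingredients are familiar. The privacy constraint that we use is one of the two hypothesis testing inequalities of [8], [9]. The weights $(1-D,D)$ are those of the backward test channel in the classical binary rate-distortion problem [10, Ch. 10], which Wang, Ying, and Zhang [11] also use to study privacy. Comparing error probabilities across priors is standard in decision theory; see [12] for its use in differential privacy. Our contribution is the short argument that combines them. It relies on no cited result.

## II. Problem models

Notation: the input and output take values in the same finite alphabet $\mathcal{X}$, and $Q(\hat x|x)$ is the probability that the channel $Q$ outputs $\hat x$ on input $x$. Logarithms are natural. The model is that of [2], in which one channel is applied independently to each record.

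### A. Private channels

For $0\le\varepsilon<\infty$, a channel is *$\varepsilon$-differentially private* if

$$Q(\hat x|x)\le e^{\varepsilon}\,Q(\hat x|\tilde x)\qquad\text{for all }x,\tilde x,\hat x\in\mathcal{X}. \tag{1}$$

An output may have probability zero under all inputs. In particular, a constant channel is $0$-differentially private.

### B. Classes of sources

The worst-case Hamming distortion of $Q$ over a class $\mathcal{P}$ of distributions on $\mathcal{X}$ is

$$\Delta(Q)=\max_{P\in\mathcal{P}}\sum_{x}P(x)\bigl(1-Q(x|x)\bigr).$$

The optimal privacy risk $\varepsilon^*_{\mathsf{DP}}(\mathcal{P},D)$ is the least $\varepsilon$ for which some $\varepsilon$-differentially private channel has $\Delta(Q)\le D$. It is $+\infty$ if no such $\varepsilon$ exists.

## III. Hamming distortion

### A. Binary channels

Let $\mathcal{X}=\{0,1\}$. The *crossover probabilities* of $Q$ are $Q(1|0)$ and $Q(0|1)$.

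**Theorem 1 (Sarwate and Sankar [2])** *Let $\mathcal{P}=\{(1-p,p):p\in[p_{\min},p_{\max}]\}$ with $0<p_{\min}\le p_{\max}<\frac12$. For $0\le D<p_{\max}$,*

$$\varepsilon^*_{\mathsf{DP}}(\mathcal{P},D)=\log\frac{1-D}{D},$$

*read as $+\infty$ at $D=0$, while $\varepsilon^*_{\mathsf{DP}}(\mathcal{P},p_{\max})=0$. Hence the optimal risk is discontinuous at $p_{\max}$, where its left limit is $\log\frac{1-p_{\max}}{p_{\max}}>0$.*

*Proof:* Let $Q$ be $\varepsilon$-differentially private with $\Delta(Q)\le D<p_{\max}$, and call its crossover probabilities $u\le v$. Since $1-v$ and $u$ are the probabilities of the same output under the two inputs, (1) gives $v\ge 1-e^{\varepsilon}u$. Under the source $p=p_{\max}$, the input with crossover probability $v$ has some probability $q\ge p_{\max}>D$. Therefore

$$D\;\ge\;u+q(v-u)\;\ge\;u+D(v-u)\;\ge\;u+D(1-e^{\varepsilon}u-u), \tag{2}$$

that is, $De^{\varepsilon}u\ge(1-D)u$. If $u$ were $0$, then $v=1$ and the first inequality would read $D\ge q$, which is false. Cancelling $u$ gives $De^{\varepsilon}\ge 1-D$, which is the lower bound.

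For $0<D<p_{\max}$, flipping the input with probability $D$ has distortion $D$ and privacy risk $\log\frac{1-D}{D}$. For $D=p_{\max}$, always outputting $0$ has worst-case distortion $p_{\max}$ and privacy risk $0$. ■

The proof also locates the source of the discontinuity. The strict inequality $D<p_{\max}$ is needed in the lower bound only to exclude $u=0$. At $D=p_{\max}$ the constant channel, which has $u=0$, becomes feasible, and there is nothing left to cancel.

### B. Discrete alphabets

Theorem 1 is now fully proved. To show that the argument is not special to two symbols, we apply it to $\mathcal{X}=\{1,\dots,M\}$ with $M\ge2$. The *symmetric channel* keeps its input with probability $1-D$ and moves it to each other symbol with probability $D/(M-1)$. Sarwate and Sankar conjectured that it is optimal for every closed convex class [2, Conjecture 1]. The answer depends on

$$\mu=\max_{P\in\mathcal{P}}\min_x P(x)\le\frac1M .$$

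Kalantari et al. [3] proved optimality for classes that contain the uniform distribution, and for $D<\mu$ when all sources in the class order the symbols in the same way. They also showed that discarding rare symbols helps at larger distortion. For a single source, the next theorem can be read off from [7]. The channels used in its second part are taken from that paper.

**Theorem 2** *Let $\mathcal{P}$ be a nonempty closed convex set of $M$-ary distributions, and let $0<D<\frac{M-1}{M}$. If $D<(M-1)\mu$, then the symmetric channel is optimal and*

$$\varepsilon^*_{\mathsf{DP}}(\mathcal{P},D)=\log(M-1)+\log\frac{1-D}{D}.$$

*If $D>(M-1)\mu$, then $\varepsilon^*_{\mathsf{DP}}(\mathcal{P},D)$ is strictly smaller than this value.*

*Proof:* Put $r=D/(M-1)$ and $k=(1-D)/r>1$. The symmetric channel has distortion $D$ and privacy risk $\log k$, which is the displayed value.

Suppose first that $r<\mu$, and choose $P\in\mathcal{P}$ with $P(x)>r$ for all $x$. Let $Q$ be $\varepsilon$-differentially private with $\Delta(Q)\le D$. Write $v_x=1-Q(x|x)$, and let $u=v_z$ be the smallest of these numbers. By (1),

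$$\sum_{x\ne z}(1-v_x)\le e^{\varepsilon}\sum_{x\ne z}Q(x|z)=e^{\varepsilon}u .$$

As in (2),

$$D\;\ge\;u+\sum_{x\ne z}P(x)(v_x-u)\;\ge\;u+r\sum_{x\ne z}(v_x-u)\;\ge\;u+D(1-u)-re^{\varepsilon}u,$$

so $re^{\varepsilon}u\ge(1-D)u$. If $u$ were $0$, then $v_x=1$ for all $x\neq z$, and the first inequality would give $D\ge\sum_{x\ne z}P(x)>D$. Hence $e^{\varepsilon}\ge k$.

Now suppose that $r>\mu$. The minimax theorem [13] states that for a bilinear function on a product of nonempty compact convex sets in Euclidean space, the min-max equals the max-min. It provides a distribution $w$ on $\mathcal{X}$ with $\sum_j w(j)P(j)\le\mu$ for every $P\in\mathcal{P}$.

For $t\ge1$, define a channel $Q_j$ that never outputs $j$. It sends $j$ to a uniformly chosen other symbol. It keeps an input $x\ne j$ with probability $\frac{t}{t+M-2}$, and moves it to each symbol outside $\{x,j\}$ with probability $\frac{1}{t+M-2}$. For every $\hat x\neq j$ and every $x$, the probability $Q_j(\hat x|x)$ lies between these two numbers. Thus each $Q_j$ is $(\log t)$-differentially private, and by linearity of (1) so is $\sum_j w(j)Q_j$.

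Under any $P\in\mathcal{P}$, this mixture reproduces its input with probability at least

$$(1-\mu)\,\frac{t}{t+M-2}.$$

At $t=k$ this equals $\frac{1-\mu}{1-r}(1-D)$, which exceeds $1-D$. By continuity it still exceeds $1-D$ for some $t\in(1,k)$. Hence $\varepsilon^*_{\mathsf{DP}}(\mathcal{P},D)\le\log t<\log k$. ■

For the class in Theorem 1 we have $\mu=p_{\max}$, so the two thresholds agree. Theorem 2 makes no assertion at $D=(M-1)\mu$, where the binary case shows that the risk can jump.

## IV. Conclusion

We gave a direct proof of the binary privacy-distortion tradeoff of [2], including its discontinuity. The lower bound comes from lowering the weight on the larger crossover probability to $D$ and applying one privacy constraint. For closed convex classes of $M$-ary sources, the same step gives the optimal risk for $0<D<(M-1)\mu$. For $(M-1)\mu<D<\frac{M-1}{M}$ the symmetric channel is no longer optimal, and we have not computed the optimal risk there. It would be interesting to know which other distortion measures admit an equally short argument.
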